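# Online Learning with Multiplicative Margins in Quasi-Polynomial Time: Mistake Bounds Doubly Logarithmic in the Weight Range

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiplicative margin requires the score of the true class to exceed all other scores by a fraction of itself. This condition is insensitive to the scales of instances and features, yet the mistake bounds of efficient learners depend strongly on those scales. This paper shows that almost all of that dependence can be removed.

Suppose that non-negative data with $K$ classes and $d$ features are separated with multiplicative margin $\alpha^*$ by non-negative weights whose non-zero feature scales differ by a factor of at most $2^\Lambda$. We give a deterministic online linear classifier that, given $\alpha^*$ and $\Lambda$, makes at most $K^2d^{O(\log d)}\log(2\Lambda)\log(K/\alpha^*)$ mistakes. Its total update work is polynomial in this bound. The result extends to signed data when the margin is robust to relative perturbations of the weights. The order $\log\Lambda$ is optimal. Cutting-plane bounds are linear in $\Lambda$, and the Halving algorithm takes exponential time.

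The main tool is a quasi-polynomial algorithm for strict max-plus inequalities with a bounded integer solution, accessed only through a separation oracle. We also give a lightweight multiplicative update rule that converges for every margin threshold below one attained by positive weights. Polynomial dependence on $d$ in the main result remains open.

# 1 Introduction

**Multiplicative margins.** Perceptrons with a multiplicative margin were introduced for binary inputs and non-negative weights (Kussul et al., 2001). Rachkovskij et al. (2026) developed them into the MMPerc family, with the motivation that a relative threshold need not be adjusted to the magnitudes of inputs and weights. Their mistake bounds follow (Novikoff, 1962). They depend on the data radius $R$ and an additive margin $\gamma$, and require a threshold below $\gamma^2/R^2$ or $\gamma/R$, depending on the variant. This leaves open what the multiplicative margin itself guarantees.

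**Dependence on magnitudes.** Rescaling an instance preserves its multiplicative margin. So does rescaling a feature, if its weights are rescaled inversely. The margin therefore says nothing about the orders of magnitude of the weights, and a learner has to find them.

If the weights span a factor of $2^\Lambda$, then $R/\gamma$ can be exponential in $\Lambda$ even for normalized instances. Cutting-plane learners (Maass & Turán, 1994) have bounds linear in $\Lambda$. However, the exponent of a floating-point weight occupies only about $\log\Lambda$ bits, so these bounds are still exponential in the description length of the classifier. The Halving algorithm (Littlestone, 1988) attains $\log\Lambda$ by enumerating exponentially many classifiers.

**Offline and online search for magnitudes.** When the terms of a score have very different magnitudes, the score behaves like a maximum. Finding the magnitudes then amounts to solving max-plus inequalities, or equivalently mean-payoff games (Akian et al., 2012). These games were recently solved in quasi-polynomial time (OpenAI, 2026a), (Soleymani & Farina, 2026) and then in polynomial time (OpenAI, 2026b).

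Those algorithms inspect the whole system at each trial point and obtain feedback for every coordinate. An online learner sees one violated inequality, chosen by an adversary, and does not know which others are violated.

**This study.** We show that one violated inequality per trial is enough. Our **contributions** are as follows:

1. An online linear classifier for non-negative data with a multiplicative margin, or signed data with the relative slack (2.3). Its mistake bound is linear in $\log\Lambda$, and its mistakes and work are quasi-polynomial in $d$ (Theorem 1). To our knowledge, it is the first such learner with work quasi-polynomial in $d$ and $\log\Lambda$.
2. A search algorithm for unknown exponents that receives a single index per query (Theorem 2). It yields separation-oracle algorithms for strict linear and max-plus inequalities (Corollary 1).
3. Lower bounds showing that the order $\log\Lambda$ is necessary, and that signed weights require a condition excluding cancellation (Theorem 3).
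4. A multiplicative update rule for positive weights, with $O(d)$ work per update and a mistake bound free of input norms (Theorem 4). Combining such updates with multiplicative margins was proposed in (Rachkovskij et al., 2026, section 5.1.3).

# 2 Background and Basic Notions

## 2.1 Classification and Training Setting

Let $K,d\ge2$ and $[K]=\{1,\dots,K\}$. In each round, the learner holds a $K\times d$ matrix $\mathbf W$ and receives $\mathbf x\in\mathbb R^d$. It computes the scores $\mathbf s=\mathbf W\mathbf x$, predicts a class with the highest score, and observes the true class $y$. Let $c$ be a class other than $y$ with the highest score. For a margin threshold $0\le\alpha<1$, the round is a *mistake* if

$$s_y-\alpha|s_y|\le s_c. \tag{2.1}$$

This is the criterion of MMPerc-Abs (Rachkovskij et al., 2026), with equality also counted. Every misclassification is a mistake. The sequence may have any length and may be chosen adaptively.

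## 2.2 Separability with a Multiplicative Margin

Let $\mathbf U$ be a target matrix and $\mathbf s^*=\mathbf U\mathbf x$. A sequence is *separable with multiplicative margin* $\alpha^*\in(0,1)$ if $\mathbf U$ and all instances are non-negative and, in every round,

$$s_y^*>0,\qquad s_i^*\le(1-\alpha^*)s_y^*\quad\forall i\ne y. \tag{2.2}$$

The *scale* of feature $j$ is $\bar u_j=\max_i|u_{ij}|$. For an integer $\Lambda\ge1$, we say that $\mathbf U$ has *range* $\Lambda$ if any two non-zero scales differ by a factor of at most $2^\Lambda$. Zero weights and zero columns are allowed. The inputs need not be bounded above or away from zero.

For data and weights of arbitrary sign, a round has *relative slack* $\varepsilon\in(0,1]$ if

$$s_y^*-\alpha|s_y^*|-s_i^*\ \ge\ \varepsilon\sum_j\bar u_j|x_j|\ >\ 0\quad\forall i\ne y. \tag{2.3}$$

Under (2.2), we have $s_y^*\le\sum_j\bar u_jx_j\le\sum_is_i^*\le Ks_y^*$. Hence, for every $\alpha<\alpha^*$, condition (2.2) implies (2.3) with

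$$\varepsilon=(\alpha^*-\alpha)/K. \tag{2.4}$$

**Cost model.** The exponent search is measured in bit operations. Scores and weight updates are measured in exact arithmetic operations, including square roots. All constants in $O(\cdot)$ are absolute.

## 2.3 The Exponent Search Problem

Let $\mathbf v\in\mathbb Z^d$ be a hidden vector whose *spread* $\max_iv_i-\min_iv_i$ is at most a known integer $\Delta\ge1$. For an integer query vector $\mathbf p$ and an index $h$, define

$$\operatorname{rank}_{\mathbf p}(h)=\#\{i:\ v_i-p_i>v_h-p_h\}. \tag{2.5}$$

Each query is answered with one index $h$. The answer is *valid* if $\operatorname{rank}_{\mathbf p}(h)\ge1$. Thus, it says only that $h$ is not among the most underestimated coordinates.

Some queries, such as $\mathbf p=\mathbf v$, have no valid answer. The task is to choose a short sequence of queries that cannot all be answered validly. In our application, answers are extracted from mistakes, so the mistakes must stop.

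# 3 Method

We describe the learner (section 3.1), state its mistake bound (section 3.2) and the lower bounds (section 3.3), and give the lightweight rule (section 3.4). Section 3.5 compares the guarantees.

## 3.1 Learning Rules

### 3.1.1 Exponent Search by Rank Amplification

The search turns answers of rank at least $k$ into answers of rank about $13k/12$. After logarithmically many levels, it would produce an impossible rank.

**Copies.** Replace each index by 12 copies with the same hidden value, and put $n=12d$. To submit a query on the copies, give each original index the largest entry among its copies. If the answer is $h$, return a copy of $h$ with that largest entry. A valid original answer then has rank at least 12, because all copies of an index above $h$ lie above the returned copy. The rest of the search works with these $n$ indices.

**Parameters.** Let $k_0=12$ and $k_r=k_{r-1}+\lfloor k_{r-1}/12\rfloor$. Let $H$ be the least integer with $k_H\ge n$, and let $\tau$ be the least positive integer with

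$$(n\tau)^H\exp(-\tau/(8n))\le 1/(2n^3). \tag{3.1}$$

Since $k_r\ge(25/24)k_{r-1}$, we have $H=O(\log n)$ and $\tau=O(n\log^2n)$.

**Committees.** An *expert* is a tuple $e=(i,l,a,b)$, with $i,l\in[n]$ (possibly equal) and integers $a,b\in[-\Delta,\Delta]$. There are $Z=n^2(2\Delta+1)^2$ experts. For each $j\in[n]$, *committee* $j$ assigns a positive weight $\mu_j(e)$ to every expert. An expert is *true* in committee $j$ if $a=v_i-v_j$ and $b=v_l-v_j$.

Given a floor vector $\mathbf f$ and a trial vector $\mathbf p$, an expert in committee $j$ has two *excesses*:

$$\xi_1=a+f_j-p_i\ \text{ at index } i,\qquad \xi_2=b+f_j-p_l\ \text{ at index } l.$$

The committee proposes an integer vector $\mathbf p^j\ge\mathbf f$ that minimizes

$$\Phi_j(\mathbf p)=\sum_e\mu_j(e)\Big[\max(0,\xi_1,\xi_2)+\frac{p_i+p_l}{8}+\frac1{4n}\sum_{h\in[n]}p_h\Big]. \tag{3.2}$$

Weighted experts and a convex objective of this type are used in the price search of (OpenAI, 2026b); see Supplementary Note 1.

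**Procedure** $\mathrm{Rank}(r,\mathbf f)$. If $r=0$, submit the query $\mathbf f$ and return its answer. Otherwise, use the prior weights $\pi_j$, specified below, as follows.

1. Create local weights $\mu_j=\pi_j$ for all $j$.
2. Compute all proposals and their coordinatewise maximum $\mathbf q=\max_j\mathbf p^j$. Obtain $h=\mathrm{Rank}(r-1,\mathbf q)$.
3. Select one committee $j$ and evaluate its excesses at $\mathbf p^j$.
   - **(A)** If $q_h>f_h$, select the first $j$ with $p_h^j=q_h$. An expert *loses* if it has an excess at index $h$ equal to $\max(0,\xi_1,\xi_2)$. Every other expert with $h\in\{i,l\}$ *wins*.
   - **(B)** If $q_h=f_h$, select $j=h$. An expert *wins* if $\max(\xi_1,\xi_2)>0$ and *loses* otherwise.
4. In committee $j$, multiply the weights of winners by $17/16$ and those of losers by $1/2$.
5. If committee $j$ has now been updated $\tau$ times in this call, store $(j,\mu_j)$ and return $j$. Otherwise, go to step 2.

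Committee $j$ represents the hypothesis $\operatorname{rank}_{\mathbf f}(j)<k_r$. The maximum in step 2 ensures that any answer reduces the total weight of some committee. If that committee's hypothesis is right, a suitable set of its true experts does not lose weight in geometric mean.

**Epochs.** Initially, $\pi_j(e)=1$ for all $j$ and $e$. An epoch executes $\mathrm{Rank}(H,\mathbf 0)$ with the priors fixed. It then adds each stored $\mu_j$ to the corresponding $\pi_j$ and clears the store. The search consists of $6n^3\lceil\log_2Z\rceil$ epochs.

### 3.1.2 Answering a Query from Mistakes

The learner runs the search on the $d$ features with $\Delta=(d+1)\Lambda$. Each query $\mathbf p\in\mathbb Z^d$ starts a *phase*.

Sort the entries of $\mathbf p$ in decreasing order. Let $A$ contain the features preceding the first gap larger than $\Lambda$, or all features if there is no such gap. Put $m=K|A|$. The phase maintains an ellipsoid in the $m$-dimensional space of matrices with columns indexed by $A$. Initially, this is the ball of radius $2\sqrt m$ about the origin. If its center is $\mathbf C$, the classifier uses

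$$w_{ij}=2^{p_j}C_{ij}\ \text{ for } j\in A,\qquad w_{ij}=0\ \text{ otherwise}. \tag{3.3}$$

On a mistake, let $\kappa=1-\alpha$ if $s_y\ge0$ and $\kappa=1+\alpha$ otherwise. Define

$$L(\mathbf Y)=\sum_{j\in A}(\kappa Y_{yj}-Y_{cj})2^{p_j}x_j. \tag{3.4}$$

By (2.1), $L(\mathbf C)\le0$. If $\mathbf x$ vanishes on $A$, end the phase and answer with the first index in $A$. Otherwise, replace the ellipsoid by the smallest one containing its half $\{L(\mathbf Y)\ge L(\mathbf C)\}$.

The phase also ends after

$$M_1=\lfloor2m(m+1)\ln(12\sqrt m/\varepsilon)\rfloor+1 \tag{3.5}$$

mistakes. Treating matrices as vectors, write the final ellipsoid as $\{\mathbf Y:(\mathbf Y-\mathbf C)^{\mathsf T}\mathbf G(\mathbf Y-\mathbf C)\le1\}$. Find the class-feature pair $(i,h)$ with the largest diagonal entry of $\mathbf G$, and answer $h$.

If the search completes all its epochs, the learner restarts it.

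## 3.2 Mistake Bounds

### 3.2.1 Theorem 1 (Mistake bound doubly logarithmic in the weight range)

Given $K,d,\Lambda,\alpha,\varepsilon$, the deterministic learner of section 3.1 has the following properties, with

$$M_0=K^2\,d^{O(\log d)}\,\log(2\Lambda)\,\log(K/\varepsilon). \tag{3.6}$$

(1) If all rounds satisfy (2.3) for one matrix $\mathbf U$ of range $\Lambda$, it makes at most $M_0$ mistakes. In particular, this holds under (2.2) with a target of range $\Lambda$, for every threshold $\alpha<\alpha^*$ and $\varepsilon=(\alpha^*-\alpha)/K$.

(2) On such a sequence, it uses $O(Kd)$ operations per round for prediction. All its other work totals $d^{O(\log d)}\operatorname{poly}(K,\log(2\Lambda),\log(2/\varepsilon))$ operations.

(3) If all but $E$ rounds satisfy (2.3) for one matrix of range $\Lambda$, it makes at most $(E+1)M_0$ mistakes.

**Proof.** See Supplementary Note 2.2.

Theorem 1 rests on the following result.

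### 3.2.2 Theorem 2 (Exponent search with one index per query)

The search of section 3.1.1 makes at most $d^{O(\log d)}\log(2\Delta)$ queries, with entries between $0$ and $H\Delta$. It can be implemented with $d^{O(\log d)}\operatorname{poly}(\log(2\Delta))$ bit operations. Whatever answers it receives, there is no $\mathbf v\in\mathbb Z^d$ of spread at most $\Delta$ for which all of them are valid.

**Proof.** See Supplementary Note 2.1.

### 3.2.3 Corollary 1 (Inequalities given by a separation oracle)

Consider a possibly infinite system of inequalities. An oracle either accepts a proposed solution or returns one violated inequality. The parameters below are assumed known.

(1) Suppose the inequalities are $\langle\mathbf w,\mathbf z\rangle>0$. Suppose some $\mathbf u$ satisfies $\langle\mathbf u,\mathbf z\rangle\ge\varepsilon\sum_j|u_jz_j|>0$ for all of them, and its non-zero magnitudes differ by a factor of at most $2^\Lambda$. Then a solution can be found with $d^{O(\log d)}\log(2\Lambda)\log(2/\varepsilon)$ oracle calls.

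(2) Suppose the inequalities are $\max_j(a_j+p_j)>\max_j(b_j+p_j)$, with coefficients in $\mathbb R\cup\{-\infty\}$, and there is an integer solution of spread at most $\Delta$. Then an integer solution can be found with $d^{O(\log d)}\log(2\Delta)$ oracle calls.

In both cases, the additional work is polynomial in the stated bound.

**Proof.** See Supplementary Note 2.3.

## 3.3 Lower Bounds

### 3.3.1 Theorem 3 (Necessity of the range and slack conditions)

The following holds for every deterministic online learner, regardless of its running time or hypotheses.

(1) For $0<\alpha^*\le1/2$, some sequence satisfying (2.2) with a target of range $\Lambda$ forces at least $(d-1)\lfloor\log_2(\Lambda/(4\alpha^*))\rfloor$ misclassifications.

(2) If $\mathbf U$ may have negative entries, the inequalities (2.2) alone allow arbitrarily many misclassifications, even for $d=2$, $\Lambda=1$ and any $\alpha^*<1$.

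**Proof.** See Supplementary Note 2.4.

Thus, for $\alpha=0$ and with the other parameters fixed, the orders $\log\Lambda$ and $\log(1/\alpha^*)$ in Theorem 1 are each optimal.

## 3.4 A Lightweight Multiplicative Rule

When the range is moderate, a much simpler rule suffices. Let $0\le\alpha<\alpha^*<1$, and put $\lambda=(1-\alpha^*)/(1-\alpha)$ and $\eta=(1-\lambda)/2$. Start with all weights equal to 1. On a mistake, use the scores computed before the update to set, for all $j$,

$$w_{yj}\leftarrow\frac{w_{yj}}{1-\eta\lambda\,w_{yj}x_j/s_y},\qquad w_{cj}\leftarrow\frac{w_{cj}}{1+\eta\,w_{cj}x_j/s_c}. \tag{3.7}$$

Each weight changes according to its share of its class score.

### 3.4.1 Theorem 4 (Mistake bound for multiplicative updates)

Suppose (2.2) holds for a matrix $\mathbf U$ with positive entries. Let $\mathrm{AM}$ and $\mathrm{GM}$ be the arithmetic and geometric means of those entries. Then rule (3.7) keeps all weights positive and makes at most

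$$\frac{8Kd\,\ln(\mathrm{AM}/\mathrm{GM})}{(\alpha^*-\alpha)^2}$$

mistakes. If all entries lie in $[1,2^\Lambda]$, this is at most $6Kd\Lambda/(\alpha^*-\alpha)^2$.

**Proof.** See Supplementary Note 2.5.

## 3.5 Discussion

**Comparison of guarantees.** Table 1 compares the bounds in a setting where all of them apply.

Table 1: Worst-case guarantees under (2.2), for $\alpha=0$, constant $\alpha^*$, and target entries in $[1,2^\Lambda]$.

| Learner | Mistake bound | Work per update |
|---|---|---|
| Perceptron | $2R^2/\gamma^2$, which can be exponential in $\Lambda$ | $O(d)$ |
| Rule (3.7) | $O(Kd\Lambda)$ | $O(d)$ |
| Cutting planes | $\operatorname{poly}(K,d)\,\Lambda$ | $\operatorname{poly}(K,d,\Lambda)$ |
| Halving over rounded matrices | $O(d\log(2\Lambda)+Kd\log K)$ | exponential in $Kd$ |
| Theorem 1 | $K^2\log K\;d^{O(\log d)}\log(2\Lambda)$ | $d^{O(\log d)}\operatorname{poly}(K,\log(2\Lambda))$ |

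**Relation to offline algorithms.** Repeatedly fitting all past mistakes does not by itself give Theorem 1. A consistent hypothesis may advance through the possible exponents one at a time.

The recent price searches also do not apply directly. They require a sign for every coordinate, and the sign must be correct where the error is largest. Our feedback names one coordinate. Marking all others as too low is consistent with lower bounds on the hidden vector, but any sufficiently high trial vector satisfies those bounds. The marks need not be consistent with upper bounds.

# 4 Discussion

Theorem 1 is a complexity result about a new learner, and it does not improve the guarantees of the MMPerc updates themselves. The constant in $O(\log d)$ is large. The bound improves on cutting planes only when $\Lambda$ exceeds a quasi-polynomial function of $d$, although exponents of polylogarithmic length already permit this. Rule (3.7) is the candidate for practical use. We have not evaluated either learner experimentally.

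## 4.1 Future Research Directions

**Polynomial dependence on the dimension.** Our recursion has logarithmic depth and polynomial branching. The polynomial-time price search has constant branching below its root and receives feedback for all coordinates at once. We do not know whether a polynomial bound is possible with one index per query.

**Non-separable data.** Theorem 1(3) charges a complete run for each exceptional round. A bound of the form $M_0+\operatorname{poly}(K,d)E$, with comparable work, would be considerably stronger.

# 5 Conclusion

For non-negative data and weights, a multiplicative margin supports online learning without any assumption on input norms or additive margins. The magnitudes of the target weights enter the mistake bound only through the number of bits in their exponents. This dependence is necessary, and it can be attained in quasi-polynomial time by amplifying the rank of the index extracted from mistakes.

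# Supplementary Note 1: Related Work

**Online linear classification.** Winnow (Littlestone, 1988) and Weighted Majority (Littlestone & Warmuth, 1994) are the classic multiplicative methods. Our analysis of committees uses their comparison between total weight and the weight of correct experts. Maass and Turán (1994) converted cutting-plane methods into online learners. Normalized online learning (Ross et al., 2013) adapts to feature scales through the largest observed feature values. Under (2.2), those values need not indicate the weights, because each instance may be rescaled arbitrarily.

**Rescaling.** Identifying a coordinate that must be small and then rescaling it is the principle of (Chubanov, 2015). Section 3.1.2 obtains such a coordinate from an ellipsoid. Rule (3.7) is an additive step in the reciprocal weights, as in mirror descent with the logarithmic barrier. Its proof shrinks a simplex containing the target, in the spirit of (Yamnitsky & Levin, 1982).

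**Games and fixed points.** The connection between mean-payoff games and linear programs with very large coefficients appears in (Schewe, 2009), (Allamigeon et al., 2014). Chen et al. (2024) found approximate fixed points of max-norm contractions with polynomially many queries and exponential computation. Soleymani and Farina (2026) obtained quasi-polynomial time by boosting labels of extreme coordinates.

The closest method is the polynomial-time price search of (OpenAI, 2026b), which we know through its presentations and refinements in (Comin, 2026), (Li et al., 2026). It uses experts that bid on a few coordinates relative to a reference coordinate, chooses trials by minimizing a convex weighted objective, and returns weights from recursive calls. We use these ingredients too, and do not claim them as new.

What is new here is the treatment of one-index feedback. Calls return a single index of high rank, each candidate output has its own committee, and the coordinatewise maximum makes every answer useful to one committee. Our proofs use no theorem from these works.

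# Supplementary Note 2: Proofs

## 2.1 Proof of Theorem 2

Write $|\mu|$ for the total weight of $\mu$.

### 2.1.1 Upper Bound on the Total Weight

**Lemma 1.** The function $\Phi_j$ attains its minimum over integer $\mathbf p\ge\mathbf f$, and all entries of a minimizer are at most $\max_if_i+\Delta$. Every update multiplies the total weight of the selected committee by at most $1-1/(8n)$.

**Proof.** If $p_h>\max_if_i+\Delta$, every excess at $h$ is at most $-1$. Decreasing $p_h$ by one is feasible, leaves all maxima in (3.2) unchanged, and strictly decreases the linear terms. This proves the first assertion.

Consider update (A). Since $p_h^j>f_h$, decreasing $p_h^j$ by one is feasible. Excesses are integers, so this increases $\max(0,\xi_1,\xi_2)$ by one for the losers and leaves it unchanged for all other experts. Let $\ell$ be the weight of the losers and $g$ the weight of the experts with $h\in\{i,l\}$. The linear terms decrease by at least $g/8+|\mu_j|/(4n)$. Minimality gives

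$$\ell\ge g/8+|\mu_j|/(4n).$$

The update therefore changes the total weight by at most $g/16-\ell/2\le-|\mu_j|/(8n)$.

Consider update (B). Increasing all entries of $\mathbf p^j$ by one decreases the maximum by one for the winners and leaves it unchanged for the losers. It increases the linear terms by $|\mu_j|/2$. By minimality, the winners have at most half of the weight. The total weight is therefore multiplied by at most

$$\tfrac12\cdot\tfrac{17}{16}+\tfrac12\cdot\tfrac12=\tfrac{25}{32}\le1-\tfrac1{8n}.$$

**Q.E.D.**

### 2.1.2 Lower Bound on the Weight of True Experts

Fix $\mathbf v$ of spread at most $\Delta$. Say that a call $\mathrm{Rank}(r,\mathbf f)$ is *correct* if its output has rank at least $k_r$ at $\mathbf f$.

**Lemma 2.** Suppose a call with $r\ge1$ is incorrect, but all its direct subcalls are correct. If it stores $(j,\mu_j)$, then $\mu_j(e)\ge\pi_j(e)$ for some expert $e$ that is true in committee $j$.

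**Proof.** Define

$$S=\{j\}\cup\{i:\ v_i-f_i>v_j-f_j\}.$$

The call is incorrect, so $|S|\le k_r$. For each ordered pair $(i,l)\in S\times S$, committee $j$ has exactly one true expert. Call these experts *tracked*. We show that every update of committee $j$ in this call has at least 12 times as many tracked winners as tracked losers.

Fix such an update, with subcall query $\mathbf q$ and answer $h$. In both cases (A) and (B),

$$\mathbf f\le\mathbf p^j\le\mathbf q,\qquad p_h^j=q_h.$$

The excess of a true expert at index $i$ is

$$\sigma_i=(v_i-p_i^j)-(v_j-f_j).$$

Let $B=\{i:\ v_i-q_i>v_h-q_h\}$. The subcall is correct, so $|B|\ge k_{r-1}$. For $i\in B$,

$$v_i-p_i^j\ \ge\ v_i-q_i\ >\ v_h-q_h\ =\ v_h-p_h^j,$$

and hence $\sigma_i>\sigma_h$.

If $\sigma_h\ge0$, then every $i\in B$ has $\sigma_i>0$. Since $p_i^j\ge f_i$, this implies $i\in S$. Using $k_r-k_{r-1}\le k_{r-1}/12$, we obtain

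$$\sigma_h\ge0\quad\Longrightarrow\quad B\subseteq S\ \text{ and }\ |S\setminus B|\le|B|/12. \tag{S.1}$$

*Update (A).* If no tracked expert loses, there is nothing to prove. Otherwise, $h\in S$ and $\sigma_h\ge0$, so (S.1) applies. The tracked experts on $(h,i)$ and $(i,h)$ with $i\in B$ all win, because $\sigma_i>\sigma_h$. There are $2|B|$ of them. A tracked loser has one index equal to $h$ and the other in $S\setminus B$, so there are at most $2|S\setminus B|$ tracked losers.

*Update (B).* Here $h=j$ and $p_j^j=f_j$, so $\sigma_h=0$ and (S.1) applies. Every tracked expert with an index in $B$ wins. There are at least $|B|^2$ tracked winners and at most $|S\setminus B|^2$ tracked losers.

This proves the claimed ratio. Since $(17/16)^{12}>2$, the product of the tracked weights never decreases. The set $S$ is non-empty, so some tracked expert ends with at least its prior weight.

**Q.E.D.**

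### 2.1.3 Combining the Lower and Upper Bounds

Each call makes at most $n\tau$ direct subcalls. An epoch therefore makes at most $(n\tau)^H$ queries and stores at most $(n\tau)^H$ weight functions. By Lemma 1, each stored function satisfies

$$|\mu_j|\le\exp(-\tau/(8n))\,|\pi_j|.$$

By (3.1), an epoch multiplies each $|\pi_j|$ by at most $1+1/(2n^3)$.

Suppose that all answers are valid for some $\mathbf v$ of spread at most $\Delta$. Then every call at level 0 is correct, by the construction of the copies. The call at level $H$ is incorrect, because no rank reaches $n\le k_H$. In each epoch, choose an incorrect call of the lowest possible level and apply Lemma 2. At the end of that epoch, the prior weight of some true expert at least doubles. No prior weight decreases.

Across all committees there are $n^3$ true experts. Let $P$ be the product of their prior weights after $J$ epochs. Each committee starts with total weight $Z$, so

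$$2^J\ \le\ P\ \le\ \Big[Z\big(1+\tfrac1{2n^3}\big)^J\Big]^{n^3}\ \le\ Z^{n^3}\exp(J/2).$$

Since $\ln2-1/2>1/6$, this gives $J<6n^3\ln Z$. It contradicts the completion of $6n^3\lceil\log_2Z\rceil$ epochs.

The number of queries is at most

$$6n^3\lceil\log_2Z\rceil\,(n\tau)^H=d^{O(\log d)}\log(2\Delta).$$

By Lemma 1, the largest entry grows by at most $\Delta$ per level. All queries therefore have entries in $[0,H\Delta]$.

### 2.1.4 Running Time

The total number of committee updates is $t\le d^{O(\log d)}\log(2\Delta)$. We show that the experts need not be enumerated.

*Representation.* Fix $j,i,l$. An update treats $(a,b)$ according to comparisons of $a$, $b$ and $a-b$ with a constant number of integers. Adding stored weights introduces no new comparisons. Thus, every weight function is constant on cells

$$\{(a,b):\ a\in I_1,\ b\in I_2,\ a-b\in I_3\},$$

where the intervals come from three partitions with $O(t)$ parts each. Every weight is a dyadic rational. Its denominator divides $16^t$, and its magnitude is bounded in section 2.1.3 of this note. Its bit length is therefore polynomial in $t$ and $\log Z$.

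*Evaluation.* To evaluate $\Phi_j(\mathbf p)$, split the cells so that the bracket in (3.2) is affine in $(a,b)$ on each. For fixed $a$, the variable $b$ ranges over an interval whose endpoints are piecewise affine in $a$, with slopes 0 or 1 and at most two pieces. The sum over each cell is therefore available in closed form.

*Minimization.* A function $\Phi$ on $\mathbb Z^n$ is $L^\natural$-convex if $(p_0,\mathbf p)\mapsto\Phi(\mathbf p-p_0\mathbf 1)$ is submodular on $\mathbb Z^{n+1}$. Given an evaluation oracle, such a function can be minimized over an integer box in time polynomial in $n$ and the bit lengths of the box bounds and function values (Murota, 2003, chapter 7 and section 10.3).

After this substitution, each term of (3.2) is a linear function plus a positive multiple of

$$\psi(p_0,\mathbf p)=\max(-p_0,\ a+f_j-p_i,\ b+f_j-p_l).$$

At the coordinatewise minimum of two points, $\psi$ equals the larger of its two values. At their coordinatewise maximum, it is at most the smaller. Hence $\psi$ is submodular and $\Phi_j$ is $L^\natural$-convex. Lemma 1 supplies a box containing all minimizers.

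Every step thus takes time polynomial in $n$, $t$ and $\log(2\Delta)$. This proves Theorem 2.

**Q.E.D.**

## 2.2 Proof of Theorem 1

Rescale $\mathbf U$ so that its non-zero scales lie in $[1,2^\Lambda]$. Define

$$v_j=\lfloor\log_2\bar u_j\rfloor\ \text{ if }\bar u_j>0,\qquad v_j=-d\Lambda\ \text{ otherwise}.$$

This vector has spread at most $(d+1)\Lambda=\Delta$.

### 2.2.1 Validity of the Answers

**Lemma 3.** If all rounds of a completed phase satisfy (2.3), its answer is valid for $\mathbf v$.

**Proof.** Let $\mathbf p$ be the query and $h\in A$ the answer.

Suppose first that $\bar u_j>0$ for some $j\notin A$. By the choice of $A$, we have $p_j<p_h-\Lambda$. Therefore $v_j-p_j>\Lambda-p_h\ge v_h-p_h$, as required.

Now suppose that all non-zero columns of $\mathbf U$ lie in $A$. By (2.3), no instance of the phase vanishes on $A$, so the phase performs $M_1$ cuts. For $j\in A$, put

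$$\nu=\max_{l\in A}\bar u_l2^{-p_l}>0,\qquad Y^*_{ij}=u_{ij}2^{-p_j}/\nu,\qquad \rho_j=\bar u_j2^{-p_j}/\nu\in[0,1].$$

Consider the possibly degenerate box

$$\mathcal B=\{\mathbf Y:\ |Y_{ij}-Y^*_{ij}|\le\varepsilon\rho_j/3\ \ \forall i\in[K],\ j\in A\}.$$

Its entries have magnitude at most 2, so it lies in the initial ball. At a mistake, (2.3) and $\kappa s_y^*\ge s_y^*-\alpha|s_y^*|$ give

$$L(\mathbf Y^*)=(\kappa s_y^*-s_c^*)/\nu\ \ge\ \varepsilon\sum_{j\in A}\rho_j2^{p_j}|x_j|.$$

Since $\kappa+1\le3$, moving from $\mathbf Y^*$ to any point of $\mathcal B$ changes $L$ by at most the right-hand side. Thus $L(\mathbf Y)\ge0\ge L(\mathbf C)$ on $\mathcal B$, and every ellipsoid of the phase contains $\mathcal B$.

A central cut multiplies the volume by at most $\exp(-1/(2(m+1)))$ (Grötschel et al., 1988, chapter 3). By (3.5), the final volume is smaller than that of a ball of radius $\varepsilon/6$. Hence $\det\mathbf G>(6/\varepsilon)^{2m}$. By Hadamard's inequality, the largest diagonal entry of $\mathbf G$ exceeds $(6/\varepsilon)^2$.

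Any segment in the ellipsoid parallel to the corresponding axis therefore has half-length less than $\varepsilon/6$. The box contains such a segment of half-length $\varepsilon\rho_h/3$. Consequently, $\rho_h<1/2$.

Choose $j\in A$ with $\rho_j=1$.

- If $\bar u_h>0$, then $\log_2\bar u_j-p_j>\log_2\bar u_h-p_h+1$. Taking integer parts gives $v_j-p_j>v_h-p_h$.
- If $\bar u_h=0$, use $p_j\le p_h+(d-1)\Lambda$, which holds within $A$. Then $v_j-p_j\ge-(d-1)\Lambda-p_h>v_h-p_h$.

**Q.E.D.**

### 2.2.2 Counting Mistakes and Work

One run of the search has at most $d^{O(\log d)}\log(2\Lambda)$ phases. Each phase has $O(K^2d^2\log(Kd/\varepsilon))$ mistakes. A run therefore has at most $M_0$ mistakes, with $M_0$ as in (3.6).

By Lemma 3 and Theorem 2, a run cannot be completed unless it contains a round violating (2.3). With $E$ such rounds, there are at most $E$ completed runs and one incomplete run. This proves (1) and (3).

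An ellipsoid update takes $O(m^2)$ operations. Each phase also requires sorting, one matrix inversion, and the computation of the powers $2^{p_j}$ by repeated squaring. Together with the running time in Theorem 2, this proves (2).

**Q.E.D.**

## 2.3 Proof of Corollary 1

(1) Apply Theorem 1 with $K=2$, $\alpha=0$, and target rows $\mathbf u$ and $\mathbf 0$. Submit the difference of the learner's two rows to the oracle. Present each returned $\mathbf z$ as an instance of class 1. Every such round satisfies (2.3) and is a mistake, so the oracle accepts after at most $M_0$ rejections.

(2) Let $\mathbf v$ be the promised solution, and submit the queries of Theorem 2 to the oracle. If an inequality is violated at $\mathbf p$, answer with an index $h$ maximizing $b_h+p_h$. Since $\mathbf v$ satisfies the inequality, some $a_i$ is finite. The violation then implies that $b_h$ is finite. For an index $i$ maximizing $a_i+v_i$,

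$$a_i+v_i>b_h+v_h,\qquad a_i+p_i\le b_h+p_h.$$

Subtracting gives $v_i-p_i>v_h-p_h$, so the answer is valid. By Theorem 2, the oracle must accept some query.

**Q.E.D.**

## 2.4 Proof of Theorem 3

(1) Put $\theta=1/(1-\alpha^*)$. For $j<d$, let $u_{1j}=\theta^{2z_j}$, where $z_j$ is an integer with $0\le z_j\le\Lambda/(2\log_2\theta)$. Set $u_{2d}=1$ and all remaining entries to zero. This matrix has range $\Lambda$. Since $\log_2\theta\le2\alpha^*$, each $z_j$ has at least $\Lambda/(4\alpha^*)$ possible values.

For an integer $z$, consider the instance with $x_j=1$, $x_d=\theta^{2z+1}$, and zeros elsewhere. Its two non-zero scores differ by a factor of at least $\theta$, so (2.2) holds. Its class is 1 if $z_j>z$ and 2 otherwise.

The adversary bisects the remaining values of $z_j$ and chooses a label different from the prediction. This forces at least $\lfloor\log_2(\Lambda/(4\alpha^*))\rfloor$ misclassifications. The choices for the $d-1$ features are independent.

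(2) Take the rows $\mathbf u_1=(1,-\zeta)$ and $\mathbf u_2=-\mathbf u_1$, with $\zeta\in(1,2)$, and let all other rows be zero. On an instance $(z,1)$ with $z\ne\zeta$, one score is positive and all others are non-positive. The inequalities (2.2) therefore hold for every $\alpha^*<1$. The label indicates whether $z>\zeta$. Bisecting the open interval of possible values of $\zeta$ forces any prescribed number of misclassifications.

**Q.E.D.**

## 2.5 Proof of Theorem 4

The shares $w_{yj}x_j/s_y$ are non-negative and sum to one, and the same holds for class $c$. Since $\eta\lambda<1$, all weights stay positive. Instances are non-zero by (2.2), so all scores are positive.

**Upper bound.** Rule (3.7) decreases $1/w_{yj}$ by $\eta\lambda x_j/s_y$ and increases $1/w_{cj}$ by $\eta x_j/s_c$. On a mistake, $s_c\ge(1-\alpha)s_y$. The sum $\sum_{i,j}u_{ij}/w_{ij}$ therefore changes by

$$\eta\Big(\frac{s_c^*}{s_c}-\lambda\frac{s_y^*}{s_y}\Big)\le\eta\Big(\frac{1-\alpha^*}{1-\alpha}-\lambda\Big)\frac{s_y^*}{s_y}=0.$$

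Hence the arithmetic mean of the ratios $u_{ij}/w_{ij}$ never exceeds $\mathrm{AM}$.

**Lower bound.** For $t_j\in[0,1]$, we have $\prod_j(1-t_j)\ge1-\sum_jt_j$ and $\prod_j(1+t_j)\ge1+\sum_jt_j$. Each update therefore multiplies $\prod_{i,j}1/w_{ij}$ by at least

$$(1-\eta\lambda)(1+\eta)=1+2\eta^2-\lambda\eta^2\ge1+\eta^2.$$

**Combining the bounds.** After $M$ mistakes, the inequality of arithmetic and geometric means gives

$$\mathrm{GM}\cdot(1+\eta^2)^{M/(Kd)}\le\mathrm{AM}.$$

Finally, $\ln(1+\eta^2)\ge\eta^2/2\ge(\alpha^*-\alpha)^2/8$, which proves the first bound. The second follows from $\mathrm{AM}/\mathrm{GM}\le2^\Lambda$ and $8\ln2<6$.

**Q.E.D.**

# References

Akian, M., Gaubert, S., & Guterman, A. (2012). Tropical polyhedra are equivalent to mean payoff games. *International Journal of Algebra and Computation*, 22(1).

Allamigeon, X., Benchimol, P., Gaubert, S., & Joswig, M. (2014). Combinatorial simplex algorithms can solve mean payoff games. *SIAM Journal on Optimization*, 24(4).

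Chen, X., Li, Y., & Yannakakis, M. (2024). Computing a fixed point of contraction maps in polynomial queries. *STOC*.

Chubanov, S. (2015). A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153.

Comin, C. (2026). Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Kussul, E., Baidyk, T., Kasatkina, L., & Lukovich, V. (2001). Rosenblatt perceptrons for handwritten digit recognition. *IJCNN*.

Li, Y., Tang, J., & Fang, C. (2026). Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108(2).

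Maass, W., & Turán, G. (1994). How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1. MIT Press.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

OpenAI (2026a). Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math.

OpenAI (2026b). Preprint on strongly polynomial linear programming and recursive price search, as presented in Comin (2026) and Li et al. (2026).

Rachkovskij, D., Osipov, E., Volkov, O., De Silva, D., & Kleyko, D. (2026). Multiclass linear Perceptrons with multiplicative margins. arXiv:2608.30028.

Ross, S., Mineiro, P., & Langford, J. (2013). Normalized online learning. *UAI*.

Schewe, S. (2009). From parity and payoff games to linear programming. *MFCS*.

Soleymani, A., & Farina, G. (2026). A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122.

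Yamnitsky, B., & Levin, L. A. (1982). An old linear programming algorithm runs in polynomial time. *FOCS*.
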